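\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

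\begin{document}

\title{Optimal Smoothing Kernels for Two-Sample Wasserstein Inference with Finite Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed Wasserstein distances are usually built from a Gaussian kernel. We ask how much can be gained from another fixed kernel when the laws on \(\R^d\) have only \(q>p\) moments. We determine the best worst-case convergence exponent over all convolution kernels, for every \(p\ge1\). For \(p\ge2\), the best exponent for the expected empirical cost is \(\min\{q/d,p/2\}\). Student kernels approach it as their number \(\alpha\) of degrees of freedom decreases to zero. For the quadratic cost, \(d\ge8\) and \(0<\alpha<d\), we show that the critical moment order is \((d+\alpha)/2\) for the separated two-sample central limit theorem and \(d+\alpha\) for the null limit theorem. No kernel brings these orders below \(d/2\) and \(d\). The separated theorem is proved by reducing the remainder of the first-order expansion to a matching problem at the displacement midpoint of the two smoothed laws.
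\end{abstract}

\noindent\textbf{Keywords:} smoothed Wasserstein distance; kernel choice; finite moments; two-sample inference; Monge--Amp\`ere equation.

\noindent\textbf{MSC 2020:} 49Q22; 60F05; 60F25; 62G20

\section{Introduction}
Empirical Wasserstein distances converge slowly in high dimension, and convolution with a fixed kernel is a standard remedy. The kernel is chosen by the statistician. It is nearly always taken to be Gaussian, which is natural if its only role is to provide smoothness. For data with polynomial tails, however, the tail of the kernel also matters.

By a \emph{kernel} we mean any probability law \(K\) on \(\R^d\). Put \(\mu^K=\mu*K\) and
\[
T_p^K(\mu,\nu)=W_p(\mu^K,\nu^K)^p .
\]
We study the statistic \(T_p^K(\mu_m,\nu_n)\), where \(\mu_m\) and \(\nu_n\) are the empirical measures of independent samples from \(\mu\) and \(\nu\). Our question is which kernel gives the fastest convergence, and which needs the fewest moments for a limit theorem.

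Without smoothing, the rates under moment assumptions are given in \citep{DSS2013,FG2015,SH2023}. For \(d>2p\) the one-sample cost is typically of order \(N^{-p/d}\). Gaussian smoothing was analyzed in \citep{GG2020,GGNP2020,NGK2021,BJPR2022}. Its limit distributions for \(p>1\) were obtained in \citep{GKNR2024} under conditions of sub-Gaussian type, and compactly supported kernels and laws are treated in \citep{GKRS2024}. Under polynomial moments, \citep{CMP2025} proves upper bounds for the Gaussian kernel. It also exhibits a law with all moments whose expected smoothed cost is at least of order \(N^{-1/2-\eps}\) for every \(\eps>0\). Polynomially decaying kernels were used in \citep{BWZZ2024} to obtain limit laws for a martingale projection distance, which has a closed form. We know of no earlier work that optimizes the Wasserstein rate over the kernel.

The closest work is that of Yang and Zhang \citep{YZ2026}. For the Gaussian kernel, they give the two-sample cost bound \(N^{-(q-p)/(q+d)}\) when \(q<d+2p\), and a separated central limit theorem when \(q>d+2p\). They leave the null case aside. Their Proposition~5.1 assigns the same rate bound to every sufficiently smooth kernel with a finite \(p\)th moment, and this prompted our question. Our proofs do not use their results.

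Our first result identifies the best exponent. Say that \(K\) has \emph{tail order} \(\alpha\ge0\) if \(K(|z|>R)=O(R^{-\alpha})\). Every kernel has tail order \(0\). With \(1/p'=1-1/p\), set
\begin{equation}\label{eq:beta}
\beta_\alpha(q)=\min\left\{\frac12,\ \frac{q}{p(d+\alpha)},\ \frac{q-p}{p\alpha},\ \frac{q-\alpha/p'}{q+d},\ \frac{q-1-\alpha/p'}{q}\right\},
\end{equation}
where the third entry is omitted if \(\alpha=0\). For \(\alpha\le q\), no kernel of tail order \(\alpha\) makes the worst-case \(L^p\) error of the plug-in distance smaller in order than \(N^{-\beta_\alpha(q)}\). For \(0<\alpha<q\), the Student kernel with \(\alpha\) degrees of freedom attains this order up to logarithms. For \(p\ge2\) one has
\[
p\,\beta_0(q)=\min\{q/d,\ p/2\}.
\]
Thus smoothing can at best replace the transport order \(p\) in the classical rate \(N^{-p/d}\) by the moment order \(q\), until the parametric rate is reached.

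Our second result concerns limit theorems for \(p=2\). With a Student kernel, \(d\ge8\) and \(\alpha<d\), the separated central limit theorem holds when \(q>(d+\alpha)/2\). For small \(\alpha\), this is less than half of the order \(d+4\) required in \citep{YZ2026} for the Gaussian kernel. A null limit theorem at scale \(N^{-1}\) holds when \(q>d+\alpha\). Both thresholds are sharp, and no kernel lowers them below \(d/2\) and \(d\).

The gain has a simple source. A heavy-tailed kernel lays a thin layer of mass over the whole space. A sampling fluctuation of size \(t\), if smaller than the local mass of this layer, can be absorbed by shifting the layer slightly. The cost is then of order \(t^p\) rather than \(t\). Since the layer has finite mass, its density cannot stay above \(|z|^{-d}\), and this limits the gain.

Section~\ref{sec:bac} contains the transport and fluctuation estimates, and Section~\ref{sec:main} derives the rates. Section~\ref{sec:inf} proves the two limit theorems. Section~\ref{sec:sharp} shows that their thresholds are sharp and lists what remains open.

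\section{Background}\label{sec:bac}
\subsection{Notation and transport preliminaries}
Write \(M_q(\mu)=\int|x|^q\,d\mu\), \(\mu f=\int f\,d\mu\) and \(\jb z=(1+|z|^2)^{1/2}\). Absolutely continuous measures are identified with their densities, so that \(\xi(Q)=\int_Q\xi\). Constants \(c,C\) do not depend on the sample sizes or on the scales \(R,\ell\) used below.

We define \(W_p\in[0,\infty]\) as an infimum over couplings, whether or not the two laws have moments. Adding the same noise to both variables gives \(W_p(\mu^K,\nu^K)\le W_p(\mu,\nu)\). Hence the smoothed distance between laws with \(p\) moments is finite for every kernel.

Fix \(\sigma>0\) and put \(D=d+\alpha\). For \(\alpha>0\), the Student kernel \(K_\alpha\) has density \(\kappa(z)\) proportional to \(\jb{z/\sigma}^{-D}\). It is a Gaussian scale mixture, so its characteristic function is positive and \(T_p^{K_\alpha}\) separates distinct laws. We use the elementary bounds
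\begin{gather}
|\nabla\log\kappa(z)|\le C\jb z^{-1},\qquad
c\jb x^{-D}\le\frac{\kappa(z-x)}{\kappa(z)}\le C\jb x^{D},\label{eq:peetre}\\
|\kappa(z-x)-\kappa(z)|\le C|x|\jb z^{-D-1}\qquad\text{if }|x|\le\jb z/2.\label{eq:near}
\end{gather}
In particular \(\mu^{K_\alpha}\ge c\jb z^{-D}\), where \(c\) depends on \(\mu\) only through the radius of a centered ball of \(\mu\)-mass at least \(1/2\).

If \(\rho_0\) is a positive density and \(W_2(\rho_0,\rho_1)<\infty\), an optimal plan is induced by the gradient of a finite convex function. This follows from cyclical monotonicity \citep[Theorem~5.10(ii)]{Villani2009} and Rockafellar's theorem, and needs no moments. The next two lemmas are also standard. The first is a form of the comparison with negative Sobolev norms in \citep{Peyre2018,NGK2021}.

\begin{lemma}\label{lem:flux}
If \(\rho_0,\rho_1\) are positive probability densities and \(\rho_1-\rho_0=-\dv F\), then
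\[
W_p(\rho_0,\rho_1)^p\le\int|F|^p(\rho_0\wedge\rho_1)^{1-p}.
\]
\end{lemma}

\begin{proof}
For \(p=1\), use duality with bounded Lipschitz functions. For \(p>1\), the curve \(\rho_t=(1-t)\rho_0+t\rho_1\) solves the continuity equation with velocity \(F/\rho_t\). The superposition principle \citep[Theorem~8.2.1]{AGS2008} gives a coupling of cost at most \(\int_0^1\!\int|F|^p\rho_t^{1-p}\,dz\,dt\).
\end{proof}

\begin{lemma}\label{lem:mono}
Let \(u:\R^d\to\R\) be convex and differentiable at \(y\). Put \(S=\nabla u\) and \(f=u-|\cdot|^2/2\).
\begin{itemize}
\item[(a)] \(f(S(y))\ge f(y)+\frac12|\nabla f(y)|^2\).
\item[(b)] For \(\ell>0\), the ball \(B(y,\ell)\) contains a ball of radius \(\ell/4\) on which \(|S|\ge|S(y)|/4\) a.e. It also contains one on which \(|\nabla f|\ge|\nabla f(y)|/4-\ell\) a.e.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) restates \(u(S(y))\ge u(y)+S(y)\cdot(S(y)-y)\). For (b), assume \(S(y)\ne0\) and center the ball at \(y+\ell S(y)/(2|S(y)|)\). On it, monotonicity gives
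\[
\ell|S(y')|\ge S(y')\cdot(y'-y)\ge S(y)\cdot(y'-y)\ge\ell|S(y)|/4 .
\]
For the last claim, apply this to the map \(y'\mapsto S(y')-y\).
\end{proof}

\subsection{A multiscale transport estimate}
For \(R\in\{2,4,8,\ldots\}\), let \(\Lambda_R=[-R/2,R/2)^d\). We call these cubes \emph{central}. The \emph{shell} of index \(R\) is \(\Lambda_R\setminus\Lambda_{R/2}\), with the convention \(\Lambda_1=\emptyset\).

We arrange cubes in a tree. For \(R\ge4\), the children of \(\Lambda_R\) are \(\Lambda_{R/2}\) and the dyadic cubes of side \(R/4\) that tile the shell. A noncentral cube of side at least \(2\) has its \(2^d\) dyadic children. The leaves are \(\Lambda_2\) and the unit cubes outside it.

For a cube \(Q\) of the tree, let \(\ell_Q\) be its side, \(\widehat Q\) its parent, and \(Q^*\) the concentric triple of \(\widehat Q\). Let \(R_Q\) be the least \(R\) with \(Q\subset\Lambda_R\), and put
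\[
b_Q=\ell_Q^dR_Q^{-D},\qquad \omega_Q=(\log_2R_Q)^3 .
\]
The cubes with given \((R_Q,\ell_Q)=(R,\ell)\) form a \emph{layer}. They are disjoint, and there are at most \((R/\ell)^d\) of them. Each \(R\) has \(O(\log R)\) layers, so
\begin{equation}\label{eq:overlap}
\sum_Q\omega_Q^{-1}\ind_{Q^*}\le C_d,\qquad Q^*\subset\Lambda_{8R_Q}.
\end{equation}
With \(\Psi(t,b)=\min\{|t|,|t|^pb^{1-p}\}\), define
\[
\Sigma_{p,\alpha}(\xi)=\int\Psi\bigl(\xi(z),\jb z^{-D}\bigr)\,dz+\sum_Q\omega_Q^{p-1}\ell_Q^p\,\Psi\bigl(\xi(Q),b_Q\bigr).
\]
For a union of leaves \(H\), define
\[
\theta_Q=\frac{|H\cap Q^*|}{|Q^*|},\qquad
\Theta_H(\xi)=\int_H|\xi|+\sum_Q\ell_Q^2\,\theta_Q|\xi(Q)| .
\]

Part (i) of the next lemma interpolates between the dyadic bound of \citep{DSS2013,FG2015} and the linear bounds available for densities bounded below \citep{Peyre2018,NWB2022}. Part (ii) allows the lower bound to fail on a set \(H\).

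\begin{lemma}\label{lem:tree}
Let \(\alpha,a>0\), let \(\rho_0>0\) and \(\rho_1\) be probability densities, and put \(\xi=\rho_1-\rho_0\).
\begin{itemize}
\item[(i)] If \(\rho_0\ge a\jb z^{-D}\), then \(W_p(\rho_0,\rho_1)^p\le C_a\Sigma_{p,\alpha}(\xi)\).
\item[(ii)] If \(\rho_0\ge a\jb z^{-D}\) outside a union of leaves \(H\), then
\[
W_2(\rho_0,\rho_1)^2\le C_a\Sigma_{2,\alpha}(\xi)+C_d\,\Theta_H(\xi),
\]
where \(C_d\) depends only on \(d\).
\end{itemize}
\end{lemma}

\begin{proof}
Put \(\|\zeta\|_\cT=\int|\zeta|+\sum_Q\ell_Q^p|\zeta(Q)|\). Two probability densities with difference \(\zeta\) can be coupled at cost at most \(C_{p,d}\|\zeta\|_\cT\). To see this, leave the common mass in place. Match as much as possible within each leaf, then within each parent, and so on. The mass left unmatched in \(Q\) is \(|\zeta(Q)|\), and \(\zeta(\Lambda_R)\to0\).

(i) Let \(e_Q\) be the uniform density on \(Q\), and let \(\Pi\zeta=\sum_{Q\text{ leaf}}\{\zeta\ind_Q-\zeta(Q)e_Q\}\). Then
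\begin{equation}\label{eq:decomp}
\xi=\Pi\xi+\sum_Q\xi(Q)(e_Q-e_{\widehat Q})\quad\text{in }L^1,
\end{equation}
because the terms with \(Q\subsetneq\Lambda_R\) add up to \(\xi\ind_{\Lambda_R}-\xi(\Lambda_R)e_{\Lambda_R}\) for \(R\ge4\).

For \(\eps\in(0,1)\), call \(Q\) \emph{small} if \(|\xi(Q)|\le\eps b_Q/\omega_Q\). Put \(\xi^s=\xi\ind\{|\xi|\le\eps\jb z^{-D}\}\) and
\[
\zeta=\Pi\xi^s+\sum_{Q\text{ small}}\xi(Q)(e_Q-e_{\widehat Q}).
\]
By \eqref{eq:overlap}, the absolute values of these terms sum to at most \(C\eps\jb z^{-D}\). Choose \(\eps\) so that this is at most \(\frac a2\jb z^{-D}\). Then \(\rho_0+\zeta\) is a probability density bounded below by \(\rho_0/2\).

We have \(\|e_Q-e_{\widehat Q}\|_\cT\le C_{p,d}\ell_Q^p\) and \(\|\Pi(\xi-\xi^s)\|_\cT\le2\int|\xi-\xi^s|\). If \(Q\) is not small, then \(|\xi(Q)|\le(\omega_Q/\eps)^{p-1}\Psi(\xi(Q),b_Q)\). Likewise \(|\xi-\xi^s|\le\eps^{1-p}\Psi(\xi,\jb z^{-D})\). Hence
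\begin{equation}\label{eq:large}
W_p(\rho_0+\zeta,\rho_1)^p\le C_{p,d}\|\xi-\zeta\|_\cT\le C_a\Sigma_{p,\alpha}(\xi).
\end{equation}

A function \(g\) of mean zero on a cube of side \(\ell\) equals \(-\dv F\) for a field supported in the cube with \(\|F\|_p\le C\ell\|g\|_p\). One obtains \(F\) by integrating one coordinate at a time. Apply this to each term of \(\zeta\). The field \(F_Q\) of a small cube satisfies
\[
\int|F_Q|^p\jb z^{D(p-1)}\le C\ell_Q^p|\xi(Q)|^pb_Q^{1-p}.
\]
By \eqref{eq:overlap} and H\"older's inequality, the total field satisfies
\begin{equation}\label{eq:field}
\int|F|^p\jb z^{D(p-1)}\le C\int|\xi^s|^p\jb z^{D(p-1)}+C\sum_{Q\text{ small}}\omega_Q^{p-1}\ell_Q^p|\xi(Q)|^pb_Q^{1-p}.
\end{equation}
The right side is at most \(C\Sigma_{p,\alpha}(\xi)\). Lemma~\ref{lem:flux} bounds \(W_p(\rho_0,\rho_0+\zeta)\), and (i) follows from the triangle inequality.

(ii) Call \(Q\) \emph{clean} if \(\theta_Q\le c_d\). Choose \(c_d\) so that \(H\) then covers at most half of \(Q\), of \(\widehat Q\), and of any ball of radius \(\ell_Q/4\) in \(Q^*\). We make three changes to the construction. Whenever \(H\) covers at most half of \(Q\), let \(e_Q\) be uniform on \(Q\setminus H\). Require small cubes to be clean. Set \(\xi^s=0\) on \(H\).

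All terms of \(\zeta\) now vanish on \(H\), so again \(|\zeta|\le\rho_0/2\) for a suitable \(\eps\). The terms removed from \(\zeta\) add at most \(C_d\Theta_H(\xi)\) to \eqref{eq:large}.

It remains to bound \(W=W_2(\rho_0,\rho_0+\zeta)\). By lower semicontinuity we may replace \(\zeta\) by a finite partial sum, so that \(\zeta\) has compact support and \(W<\infty\). Let \(\nabla u\) be the optimal map and \(f=u-|\cdot|^2/2\). Then \(\int|\nabla f|^2\rho_0=W^2\). Lemma~\ref{lem:mono}(a), truncation of \(f\) and Fatou's lemma give \(W^2\le2\int f\zeta\).

For a small cube, put \(A_Q=\ell_Q^{-d}\int_{Q^*\setminus H}|\nabla f|\). Since \(Q\) is clean, Lemma~\ref{lem:mono}(b) gives \(|\nabla f|\le C_d(A_Q+\ell_Q)\) a.e.\ on \(\widehat Q\). Using this on \(H\cap\widehat Q\), the \(L^1\) Poincar\'e inequality yields
\[
\Bigl|\int f(e_Q-e_{\widehat Q})\Bigr|\le C_d\ell_Q^{1-d}\int_{\widehat Q}|\nabla f|\le C_d(\ell_QA_Q+\ell_Q^2\theta_Q).
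\]
Moreover \(b_QA_Q^2\le C_a\int_{Q^*}|\nabla f|^2\rho_0\), so \(\sum_Qb_QA_Q^2/\omega_Q\le C_aW^2\). The terms of \(\Pi\xi^s\) live on leaves disjoint from \(H\), where we use the \(L^2\) Poincar\'e inequality. By Cauchy--Schwarz,
\[
W^2\le C_aW\,\Sigma_{2,\alpha}(\xi)^{1/2}+C_d\Theta_H(\xi),
\]
which proves (ii).
\end{proof}

\subsection{A shell fluctuation estimate}
Call a measurable family \((\kappa_x)_{x\in\R^d}\) of probability densities \emph{admissible} if \(\kappa_x\le C\) and
\[
|\kappa_x(z)-\kappa_0(z)|\le C|x|\jb z^{-D-1}\qquad\text{whenever }|x|\le c\jb z .
\]
The translates of \(\kappa\) are admissible by \eqref{eq:near}. Let \(\Sigma^R_{p,\alpha}\) be the part of \(\Sigma_{p,\alpha}\) that comes from the shell of index \(R\) and the cubes with \(R_Q=R\).

\begin{lemma}\label{lem:shell}
Let \(\alpha>0\), \(q>\max\{p,\alpha\}\) and \(M_q(\mu)\le M\). For an admissible family, put \(\xi_N=\int\kappa_x\,(\mu_N-\mu)(dx)\). With \(\gamma=\min\{\alpha,q-p\}\),
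\begin{equation}\label{eq:shell1}
\E\Sigma^R_{p,\alpha}(\xi_N)\le C(\log R)^{3p-2}\min\{N^{-p\beta_\alpha(q)},R^{-\gamma}\}.
\end{equation}
If \(\max\{p,\alpha\}<q'<q\), then for some \(\gamma'>0\),
\begin{equation}\label{eq:shell2}
\E\Sigma^R_{p,\alpha}(\xi_N)\le CR^{-\gamma'}N^{-p\beta_\alpha(q')}.
\end{equation}
The constants depend on \(\mu\) only through \(M\).
\end{lemma}

\begin{proof}
Fix a layer \((R,\ell)\), and write \(b=\ell^dR^{-D}\), \(J=(R/\ell)^d\), \(w=R^{-q}\) and \(\beta=\beta_\alpha(q)\). We bound \(\ell^p\sum_Q\E\Psi(\xi_N(Q),b)\), where the sum runs over the layer. The integral over the shell is handled as the case \(\ell=1\), with \(\sum_Q\) replaced by \(\int dz\). The weights and the number of layers account for the logarithm in \eqref{eq:shell1}.

We have \(\xi_N(Q)=(\mu_N-\mu)g_Q\), where \(g_Q(x)=\int_Q(\kappa_x-\kappa_0)\). Write \(g_Q=g_Q'+g_Q''\), where \(g_Q'\) is the restriction to \(|x|\le c'R\) and \(c'\) is a small constant. Then
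\begin{equation}\label{eq:split}
|g_Q'(x)|\le Cb|x|/R,\qquad |g_Q''|\le1,\qquad \sum_Qw_Q\le Cw,\quad\text{where }w_Q=\mu|g_Q''| .
\end{equation}
For a central cube, the first bound is obtained by integrating over its complement. Since \(\Psi(s+t,b)\le2^p\{\Psi(s,b)+\Psi(t,b)\}\), the two parts can be treated separately.

By the von Bahr--Esseen and Rosenthal inequalities in \(L^q\), the functions \(g_Q'\) contribute at most
\[
C\ell^pJb^{1-p}(b/R)^pN^{-p\min\{1/2,\,1-1/q\}}\le CR^{-\alpha}N^{-p\beta}.
\]

Now put \(Z_Q=(\mu_N-\mu)g_Q''\) and \(\cF=\ell^p\sum_Q\E\Psi(Z_Q,b)\). We have \(\E|Z_Q|\le2w_Q\) and \(\E Z_Q^2\le w_Q/N\). In particular,
\begin{equation}\label{eq:F1}
\cF\le C\ell^pw\le CR^{p-q}.
\end{equation}
Set \(I=\ell^pw(Nb)^{1-p}\). The same two moment inequalities in \(L^p\), Jensen's inequality, and the bound \(\Psi(t,b)\le t^2/b\) for \(p\ge2\) give
\begin{align}
\cF&\le CI\min\{1,(Nw/J)^{p/2-1}\}&&\text{if }p\le2,\label{eq:F2}\\
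\cF&\le C\min\bigl\{\ell^pw/(Nb),\ I\max\{1,(Nw)^{p/2-1}\}\bigr\}&&\text{if }p\ge2.\label{eq:F3}
\end{align}
We show that \(\cF\le CN^{-p\beta}\). In the coordinates \((\log R,\log\ell)\), the logarithm of each monomial above is affine, so it suffices to inspect vertices. The relevant points are
\[
\begin{array}{c|c|c}
&(R,\ell)&-\log I/\log N\\ \hline
P_0&(1,1)&p-1\\
P_1&(N^{1/D},1)&q/D\\
P_2&(N^{1/\alpha},N^{1/\alpha})&(q-p)/\alpha\\
P_3&(N^{1/(q+d)},1)&p(q-\alpha/p')/(q+d)\\
P_4&(N^{1/q},N^{1/q})&p(q-1-\alpha/p')/q
\end{array}
\]
and the last four exponents are at least \(p\beta\).

The region \(\{1\le\ell\le R,\ Nb\le1\}\) has vertices \(P_1,P_2\), where \(\ell^pw=I\). Since \(\ell^pw\) decreases along both unbounded edges, \eqref{eq:F1} suffices there. The rest of \(\{1\le\ell\le R\}\) is the triangle \(P_0P_1P_2\).

Let \(p\le2\). The line \(Nw=J\) meets the sides of the triangle at \(P_3\) and \(P_4\). On \(P_3P_1P_2P_4\), use the bound \(CI\). On \(P_0P_3P_4\), use the second monomial in \eqref{eq:F2}. It equals \(N^{-p/2}\) at \(P_0\) and equals \(I\) at \(P_3,P_4\).

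Let \(p\ge2\). If \(q\le D\), use \(\ell^pw/(Nb)\). It equals \(N^{-1}\le N^{-q/D}\) at \(P_0\) and equals \(I\) at \(P_1,P_2\). If \(q>D\), note that \(I\le N^{-p\beta}\) on the whole triangle, because \(p-1\ge p/2\). This settles the part where \(Nw\le1\). The remaining part has the vertex \(P_0\), where \(I(Nw)^{p/2-1}=N^{-p/2}\), and two vertices on the line \(Nw=1\). This proves \eqref{eq:shell1}.

Every monomial in \eqref{eq:F1}--\eqref{eq:F3} contains \(w\) to a power at least \(1/2\). Repeating the vertex argument with \(q'\) therefore gives \(\cF\le CR^{-(q-q')/2}N^{-p\beta_\alpha(q')}\), and \eqref{eq:shell2} follows.
\end{proof}

\section{Main rate results for general kernels}\label{sec:main}
For \(p\ge1\) and \(q>p\), define the worst-case error of a kernel by
\[
\cE_N(K)=\sup_{M_q(\mu)\le1}\bigl\{\E\,T_p^K(\mu_N,\mu)\bigr\}^{1/p}.
\]
The upper bound follows directly from the preceding lemmas. The lower bound uses only the tail order of the kernel, which need not be smooth, symmetric or absolutely continuous.

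\begin{theorem}[Rate for Student kernels]\label{thm:upper}
Let \(0<\alpha<q\). For \(N\ge2\),
\[
\cE_N(K_\alpha)\le CN^{-\beta_\alpha(q)}(\log N)^3 .
\]
If the last four entries in \eqref{eq:beta} exceed \(1/2\), then \(\cE_N(K_\alpha)\le CN^{-1/2}\). The same bounds hold on every moment ball \(M_q(\mu)\le M\), with \(C\) depending on \(M\).
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tree}(i) with \(\rho_0=\mu^{K_\alpha}\), and sum \eqref{eq:shell1} over dyadic \(R\). The sum is at most \(CN^{-p\beta_\alpha(q)}(\log N)^{3p-1}\). For the second claim, choose \(q'<q\) with \(\beta_\alpha(q')=1/2\) and sum \eqref{eq:shell2}.
\end{proof}

\begin{theorem}[Lower bound for every kernel]\label{thm:lower}
If \(K\) has tail order \(\alpha\in[0,q]\), then \(\cE_N(K)\ge c_KN^{-\beta_\alpha(q)}\) for all large \(N\).
\end{theorem}

\begin{proof}
For a unit vector \(e\), we have \(K\ne\delta_e*K\), so some bounded Lipschitz function distinguishes the two laws. Testing against it with \(\mu=(\delta_0+\delta_e)/2\) gives \(\cE_N(K)\ge cN^{-1/2}\).

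The other four exponents come from one family of laws. Fix \(L_0\) with \(K(B_{L_0})\ge1/2\), and let \(L_0\le L\le R/8\). Choose \(J\asymp(R/L)^d\) sites \(z_j\) in \(\{R\le|z|\le2R\}\), at mutual distance at least \(4L\). Put
\[
w=(2R)^{-q},\qquad a=w/J,\qquad \mu=(1-w)\delta_0+a\sum_j\delta_{z_j}.
\]
Then \(M_q(\mu)\le1\). The open balls \(U_j=B(z_j,2L)\) are disjoint, and their union \(U\) satisfies
\[
\mu^K(U)\le w+K(|z|>R/2)\le\min\{C_0R^{-\alpha},1/4\}
\]
for large \(R\). Let \(O\) be the set of indices of the sites that occur in the sample.

\emph{First bound.} Suppose \(J\ge4C_0NR^{-\alpha}\), so that \(Na\le1/4\). Mass that leaves \(U_j\) from \(B(z_j,L)\) travels a distance at least \(L\). As in \citep[Lemma~2.11]{CMP2025}, this gives
\[
T_p^K(\mu_N,\mu)\ge L^p\sum_{j\in O}\Bigl\{\frac1{2N}-\mu^K(U_j)\Bigr\}.
\]
Each site is occupied with the same probability, which is at least \(Na/2\). The expectation is therefore at least \(L^pw/8\). Let \(C_1\) be a large constant. The choice \(L=L_0\), \(R=C_1N^{1/D}\) gives the second entry of \eqref{eq:beta}. For \(\alpha>0\), the choice \(L=R/8\), \(R=C_1N^{1/\alpha}\) gives the third.

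\emph{Second bound.} Suppose \(Na\le1/2\). Put
\[
f_j(z)=\min\{L,(2L-|z-z_j|)_+\},\qquad g_j(x)=\int f_j(x+z)\,K(dz).
\]
Conditioning on the event \(j\notin O\) shows that
\[
\E\bigl[\ind\{j\in O\}(\mu_N-\mu)g_j\bigr]=a(1-a)^{N-1}\{g_j(z_j)-\mu g_j\}.
\]
Here \(g_j(z_j)\ge L/2\) and \(\sum_j\mu g_j\le L/4\). Hence \(f=\sum_{j\in O}f_j\) satisfies \(\E(\mu_N^K-\mu^K)f\ge Lw/8\).

The function \(f\) is \(1\)-Lipschitz and vanishes outside \(U\). H\"older's inequality along an optimal coupling gives
\[
(\mu_N^K-\mu^K)f\le W_p(\mu_N^K,\mu^K)\{\mu_N^K(U)+\mu^K(U)\}^{1/p'}.
\]
Taking expectations and using H\"older's inequality again, we get \(\cE_N(K)\ge cLR^{-q+\alpha/p'}\). The choices \(L=L_0\), \(R=C_1N^{1/(q+d)}\) and \(L=R/8\), \(R=C_1N^{1/q}\) give the last two entries.
\end{proof}

\begin{corollary}[Best exponent]\label{cor:best}
For all \(d\ge1\) and \(q>p\ge1\),
\[
\sup_K\liminf_{N\to\infty}\frac{-\log\cE_N(K)}{\log N}
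=\min\left\{\frac12,\ \frac q{pd},\ \frac q{q+d},\ 1-\frac1q\right\}.
\]
For \(p\ge2\) this equals \(\min\{1/2,q/(pd)\}\). This statement and Theorems~\ref{thm:upper} and~\ref{thm:lower} also hold, with \(N=m\wedge n\), for the two-sample error
\[
\sup_{M_q(\mu),\,M_q(\nu)\le1}\bigl\|W_p(\mu_m^K,\nu_n^K)-W_p(\mu^K,\nu^K)\bigr\|_{L^p(\PP)}.
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:lower} with \(\alpha=0\), and let \(\alpha\downarrow0\) in Theorem~\ref{thm:upper}. The two-sample upper bound is the triangle inequality. For the lower bound, take \(\nu=\mu\). By convexity of the cost, averaging out one sample can only decrease its expectation.
\end{proof}

\begin{remark}
The Gaussian kernel has tail order \(q\). By Theorem~\ref{thm:lower}, its worst-case expected cost is at least of order \(N^{-q/(q+d)}+N^{-(q-p)/q}\). For \(p\ge2\), a Student kernel with small \(\alpha\) is thus polynomially faster for every \(q>p\) and every \(d\).
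\end{remark}

\section{Inference for the quadratic cost}\label{sec:inf}
In this section \(p=2\), \(K=K_\alpha\) and \(T=T_2^K\). The null cost is \(o(N^{-1/2})\) once \(q>\max\{\alpha,D/2\}\) and \(d\ge4\). If the population transport map were bi-Lipschitz, the stability bounds of \citep{MBNW2024} would control the remainder at an alternative by this null cost. Moments give no such regularity. We instead use Minty's parametrization \citep{Minty1962} of the graph of the map by its midpoints. In that coordinate the duality gap is always at most quadratic. The work then lies in bounding the midpoint density from below.

\subsection{Potentials and the midpoint density}
Throughout this subsection, assume \(M_q(\mu)+M_q(\nu)<\infty\) with \(\max\{2,\alpha\}<q<D\). Put \(\rho_0=\mu^K\) and \(\rho_1=\nu^K\). We need two known regularity results.

First, the monotone map between two smooth positive probability densities on \(\R^d\) is a smooth diffeomorphism of \(\R^d\) \citep[Corollary~5]{CEF2019}.

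Second, let \(v\) be an Alexandrov solution of \(\det\nabla^2v=g\) on a convex domain \(\Omega\), where \(B_{1/3}\subset\Omega\subset B_{2/3}\) and \(v\) is constant on \(\partial\Omega\). If \(C^{-1}\le g\le C\), then \(\nabla v\) satisfies uniform interior H\"older estimates. If \(g\) also satisfies interior H\"older bounds, so does \(\nabla^2v\). If \(g=1\), there are uniform interior estimates of every order. See \citep{Caffarelli1990,Caffarelli1991} and \citep[Chapters~3 and~4]{Figalli2017}.

Let \(S=\nabla u\) be the optimal map from \(\rho_0\) to \(\rho_1\), and set
\[
\Phi_0=\tfrac12(\mathrm{id}+S),\qquad \Phi_1=\tfrac12(\mathrm{id}+S^{-1}),\qquad
\bar\rho=(\Phi_0)_\#\rho_0=(\Phi_1)_\#\rho_1 .
\]
Each \(\Phi_i\) is the gradient of a smooth uniformly convex function. It is therefore a diffeomorphism, and its Jacobian is at least \(2^{-d}\).

For \(R\ge1\), write \(\rho_i=\rho_i'+\rho_i''\), where \(\rho_i'\) is the convolution of \(K\) with the part of the unsmoothed law in \(B_{R/4}\). By \eqref{eq:near},
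\begin{equation}\label{eq:nf}
|\rho_i'-\kappa|\le C\kappa/R\quad\text{on }\{|y|\ge R/2\},\qquad \int\rho_i''\le CR^{-q}.
\end{equation}

The next lemma is a tail limit of the kind studied in \citep{dVS2018}. We give a direct proof.

\begin{lemma}\label{lem:tail}
As \(|y|\to\infty\), both \(|S(y)-y|\) and \(|S^{-1}(y)-y|\) are \(o(|y|)\).
\end{lemma}

\begin{proof}
By symmetry it suffices to treat \(S\). By Lemma~\ref{lem:mono}(b) with \(\ell=\jb y\), we have \(|S|\ge|S(y)|/4\) on a set of \(\rho_0\)-mass at least \(c\jb y^{-\alpha}\). Since \(\rho_1(|z|\ge t)\le Ct^{-\alpha}\), it follows that \(|S(y)|\le C\jb y\).

The functions \(f_R(y)=R^{-2}\{u(Ry)-u(0)\}-|y|^2/2\) are therefore locally Lipschitz, uniformly in \(R\ge1\). Let \(f\) be a locally uniform limit along a sequence \(R\to\infty\). By convexity, \(\nabla f_R\to\nabla f\) a.e. The map \(S_R=S(R\,\cdot)/R\) carries \(\rho_{0,R}\) to \(\rho_{1,R}\), where \(\rho_{i,R}=R^D\rho_i(R\,\cdot)\ge c\jb\cdot^{-D}\). By \eqref{eq:nf} and \(q>\alpha\), for every \(s>0\),
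\[
\int_{|y|>s}|\rho_{1,R}-\rho_{0,R}|\to0 .
\]

Fix \(t>0\). Let \(\chi\) be bounded, continuous, zero on \([-t,t]\), and strictly increasing elsewhere. The functions \(\chi(f_R)\) vanish on a fixed ball about the origin. By Lemma~\ref{lem:mono}(a),
\[
0\le\int\bigl\{\chi(f_R+\tfrac12|\nabla f_R|^2)-\chi(f_R)\bigr\}\rho_{0,R}
\le\int\chi(f_R)(\rho_{1,R}-\rho_{0,R})\to0 .
\]
Fatou's lemma gives \(\nabla f=0\) a.e.\ on \(\{|f|>t\}\). As \(t\) is arbitrary and \(f(0)=0\), we get \(f\equiv0\). When convex functions converge to a differentiable limit, their gradients converge locally uniformly. Hence \(S_R\to\mathrm{id}\) locally uniformly.
\end{proof}

Call a convex function \(v\) \emph{\(\eta\)-flat} if \(|v-|\cdot|^2/2|\le\eta\) on \(B_2\). For small \(\eta\), convexity then gives
\begin{equation}\label{eq:flat}
\begin{gathered}
|\nabla v(y)-y|\le C\sqrt\eta\ \text{ on }B_1,\qquad B_1\subset\partial v(B_2),\\
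B_{1/3}\subset\{v<1/8\}\subset B_{2/3}.
\end{gathered}
\end{equation}
The following improvement of flatness uses Caffarelli's compactness method \citep{Caffarelli1990}; see \citep{DPF2015,GHO2021} for related results on transport maps. We need a version in which the densities are close to a constant only in \(L^1\).

\begin{lemma}\label{lem:flat}
There are \(\vartheta,\eta_0\in(0,1/32)\), depending only on \(d\), such that each \(\eta\in(0,\eta_0]\) admits \(\delta\in(0,|B_1|/2)\) with the following property. Let \(v\) be smooth and \(\eta\)-flat. Suppose that \(\nabla v\) is a diffeomorphism of \(\R^d\) carrying \(f_0\,dy\) to \(f_1\,dy\), and that
\begin{equation}\label{eq:data}
\int_{B_1}\bigl(|f_0-1|+|f_1-1|\bigr)\le\delta .
\end{equation}
Then there are a symmetric matrix \(A\) with \(\det A=1\), a vector \(z_*\) and a number \(c_*\) such that \(\|A^{\pm1}-\mathrm{Id}\|+|z_*|\le C_d\eta\) and
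\[
y\longmapsto\vartheta^{-2}\{v(\vartheta Ay)-\vartheta z_*\cdot Ay-c_*\}
\]
is \(\eta\)-flat.
\end{lemma}

\begin{proof}
Consider functions \(v_k\) satisfying the hypotheses with \(\delta_k\to0\). A subsequence converges locally uniformly in \(B_2\) to an \(\eta\)-flat function \(v\). For a Borel set \(E\subset B_{3/4}\), we have \(\nabla v_k(E)\subset B_1\) by \eqref{eq:flat}. Conservation of mass then gives \(\bigl||\nabla v_k(E)|-|E|\bigr|\le\delta_k\). Thus \(v\) is an Alexandrov solution of \(\det\nabla^2v=1\) in \(B_{3/4}\).

The interior estimates on \(\{v<1/8\}\) bound all derivatives of \(v\) on \(B_{1/4}\). There, \(v-|\cdot|^2/2\) solves a homogeneous linear equation whose coefficient matrix
\[
\int_0^1\operatorname{cof}\{t\nabla^2v+(1-t)\mathrm{Id}\}\,dt
\]
is smooth and uniformly elliptic. Schauder estimates give \(\|v-|\cdot|^2/2\|_{C^3(B_{1/8})}\le C_d\eta\).

Take \(A=\nabla^2v(0)^{-1/2}\), \(z_*=\nabla v(0)\) and \(c_*=v(0)\). By Taylor's formula, the rescaling of \(v\) is \(C_d\vartheta\eta\)-flat. Choose \(\vartheta\) with \(C_d\vartheta\le1/2\). The same rescaling of \(v_k\) is then \(\eta\)-flat for large \(k\). Hence there is no sequence of counterexamples with \(\delta_k\to0\).
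\end{proof}

\begin{proposition}[Lower bound for the midpoint density]\label{prop:mid}
For every \(\eps\in(0,1)\), there is a union of leaves \(H\) such that
\[
|H\cap\Lambda_R|\le CR^{D-q+\eps}\quad\text{for all }R,\qquad
\bar\rho(z)\ge c\jb z^{-D-\eps}\quad\text{for }z\notin H .
\]
\end{proposition}

\begin{proof}
Put \(\iota=\eps/(2d)\). Choose \(\eta\le\eta_0\) with \(1+C_d\eta\le\min\{\vartheta^{-\iota/2},3/2\}\), and let \(\delta\) be given by Lemma~\ref{lem:flat}. Let \(R\) be large and dyadic, and fix \(y_0\) with \(R\le|y_0|<2R\). Put \(r_j=c_0\vartheta^jR\), where \(c_0\le\vartheta\) is a small constant. By \eqref{eq:peetre} and \eqref{eq:nf}, we can choose \(c_0\) so that, for large \(R\),
\begin{equation}\label{eq:const}
|\rho_i'/\kappa(y_0)-1|\le\delta/(4|B_1|)\quad\text{on }B(y_0,r_0).
\end{equation}
Let \(j_*\) be the first index with \(r_{j_*}\le R^{-\iota}\).

\emph{Step 1: iteration.} We construct \(\eta\)-flat functions
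\[
v_j(y)=r_j^{-2}\{u(y_0+r_jA_jy)-r_jz_j\cdot A_jy\}+\text{const},\qquad\det A_j=1 .
\]
Start with \(A_0=\mathrm{Id}\) and \(z_0=y_0\). By Lemma~\ref{lem:tail}, \(v_0\) is \(\eta\)-flat for large \(R\), uniformly in \(y_0\). At stage \(j\),
\[
S(y_0+r_jA_jy)=z_j+r_jA_j^{-\top}\nabla v_j(y).
\]
Thus \(\nabla v_j\) carries \(f_0=\rho_0(y_0+r_jA_j\,\cdot)/\kappa(y_0)\) to \(f_1=\rho_1(z_j+r_jA_j^{-\top}\cdot)/\kappa(y_0)\). If \eqref{eq:data} holds, Lemma~\ref{lem:flat} produces the next stage, with \(A_{j+1}=A_jA\) and \(z_{j+1}=z_j+r_jA_j^{-\top}z_*\).

The ellipsoids \(E_j=y_0+r_jA_jB_1\) and \(E_j'=z_j+r_jA_j^{-\top}B_1\) decrease with \(j\), so they lie in \(B(y_0,r_0)\). For \(j\le j_*\),
\[
\|A_j^{\pm1}\|\le(r_0/r_j)^{\iota/2}\le R^{\iota},\qquad R^\iota r_j\ge\vartheta .
\]
Call \(y_0\) \emph{regular} if \eqref{eq:data} holds at every stage \(j\le j_*\).

\emph{Step 2: regular points.} By \eqref{eq:peetre}, \(|\nabla\log\rho_i|\le C\). Since \(r_{j_*}\|A_{j_*}^{\pm1}\|\le1\), the functions \(\log f_i\) at stage \(j_*\) are \(C\)-Lipschitz. By \eqref{eq:data}, they are then bounded on \(B_2\). Apply the interior estimates to
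\[
\det\nabla^2v_{j_*}=f_0/f_1(\nabla v_{j_*})\quad\text{on }\{v_{j_*}<1/8\}.
\]
The gradient estimate makes the right side H\"older continuous, and the Hessian estimate gives \(\|\nabla^2v_{j_*}(0)\|\le C\). Hence \(\|\nabla S(y_0)\|\le CR^{2\iota}\), and
\[
\bar\rho(\Phi_0(y_0))=\rho_0(y_0)/\det\nabla\Phi_0(y_0)\ge cR^{-D-\eps}.
\]

\emph{Step 3: the other points.} Suppose \eqref{eq:data} first fails at a stage \(j\le j_*\). By \eqref{eq:const},
\[
\rho_0''(E_j)+\rho_1''(E_j')\ge\tfrac12\delta\kappa(y_0)r_j^d .
\]
By \eqref{eq:flat}, both \(\nabla v_j\) and its inverse map \(B_1\) into \(B_2\). Hence \(\Phi_0(E_j)\) and \(\Phi_1(E_j')\) lie within distance \(3R^\iota r_j\) of \(\Phi_0(y_0)\).

The measure \((\Phi_0)_\#\rho_0''+(\Phi_1)_\#\rho_1''\) depends on \(R\) but not on \(y_0\), and its mass is at most \(CR^{-q}\). Since \(R^\iota r_j\ge\vartheta\), its Hardy--Littlewood maximal function is at least \(cR^{-D-d\iota}\) on the whole leaf that contains \(\Phi_0(y_0)\). Let \(H_R\) be the union of the leaves that arise in this way. The weak \((1,1)\) inequality gives \(|H_R|\le CR^{D-q+\eps}\).

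Let \(H\) be the union of the \(H_R\) over large dyadic \(R\). By Lemma~\ref{lem:tail}, \(\jb z\asymp R\) on \(H_R\), so the volume bound follows from \(q<D\). Step~2 gives the density bound outside a compact set. On that compact set, \(\bar\rho\) is continuous and positive.
\end{proof}

\subsection{Expansion and limit theorems}
Let \(u^*\) be the Legendre transform of \(u\), and put \(\phi=|\cdot|^2-2u\) and \(\psi=|\cdot|^2-2u^*\). The kernel may have no moments, so we define the influence functions through increments:
\[
h_\mu(x)=\int\{\phi(x+z)-\phi(z)\}\,K(dz),\qquad
h_\nu(x)=\int\{\psi(x+z)-\psi(z)\}\,K(dz).
\]

\begin{proposition}\label{prop:exp}
Let \(d\ge4\), and suppose \(M_q(\mu)+M_q(\nu)<\infty\) for some \(q>\max\{\alpha,(d+\alpha)/2\}\). Then \(|h_\mu(x)|+|h_\nu(x)|\le C\jb x^2\), and
\[
T(\mu_m,\nu_n)=T(\mu,\nu)+(\mu_m-\mu)h_\mu+(\nu_n-\nu)h_\nu+\mathcal R_{m,n},
\]
where \(\mathcal R_{m,n}\ge0\) and \(\E\mathcal R_{m,n}=o(m^{-1/2}+n^{-1/2})\) as \(m,n\to\infty\).
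\end{proposition}

\begin{proof}
After decreasing \(q\), we may assume \(q<D\). Note that \(q>2\).

\emph{Step 1: the influence functions.} We have \(|\nabla\phi(y)|\le C\jb y\) and \(\int|\nabla\phi|^2\rho_0=4T(\mu,\nu)<\infty\). If \(\jb y\ge2|x|\) and \(0\le t\le1\), then \(\kappa(y-tx)\le C\rho_0(y)\). Splitting the integral at \(\jb y=2|x|\) gives
\begin{equation}\label{eq:dom}
\int|\phi(x+z)-\phi(z)|\,K(dz)\le|x|\sup_{0\le t\le1}\int|\nabla\phi(y)|\kappa(y-tx)\,dy\le C\jb x^2 .
\end{equation}
The same bound holds for \(\psi\).

\emph{Step 2: reduction to the midpoint.} Let \(\mathcal L\) be the sum of the first three terms of the expansion. Write \(V(y,z)=\phi(y)+\psi(z)\) and \(\Gamma(y,z)=|y-z|^2-V(y,z)\). The gap \(\Gamma\) is nonnegative and vanishes on the graph of \(S\).

Define \(V_t\) like \(V\), with both potentials truncated at \(\pm t\). The positive and negative parts of \(V_t\) increase to those of \(V\). For any coupling \(\pi\) of \(\mu_m^K\) and \(\nu_n^K\), the integral \(\int V_t\,d\pi\) depends only on the marginals. It converges to \(\mathcal L\), by monotone convergence along the population plan and by \eqref{eq:dom}.

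Now \(V^+\le|y-z|^2\) and \(V^-\le\Gamma\). If either of these upper bounds is \(\pi\)-integrable, it follows that \(V\) is integrable with integral \(\mathcal L\). Therefore
\[
\mathcal R_{m,n}=\inf_\pi\int\Gamma\,d\pi\ge0 .
\]
By convexity of \(u\) and the inequality \(a\cdot b\le|a+b|^2/4\),
\[
\begin{aligned}
\Gamma(y,S(y'))&=2\{u(y)-u(y')-S(y')\cdot(y-y')\}\\
&\le2\{S(y)-S(y')\}\cdot(y-y')\le2|\Phi_0(y)-\Phi_1(S(y'))|^2 .
\end{aligned}
\]
Since the \(\Phi_i\) are bijections, we obtain
\begin{equation}\label{eq:minty}
\mathcal R_{m,n}\le4W_2\bigl((\Phi_0)_\#\mu_m^K,\bar\rho\bigr)^2+4W_2\bigl((\Phi_1)_\#\nu_n^K,\bar\rho\bigr)^2 .
\end{equation}

\emph{Step 3: matching at the midpoint.} By symmetry it suffices to treat the first term. The family \(\kappa_x=(\Phi_0)_\#\kappa(\cdot-x)\) is admissible, because \(\det\nabla\Phi_0\ge2^{-d}\) and \(\jb{\Phi_0(y)}\asymp\jb y\). For this family, \(\xi_m=(\Phi_0)_\#\mu_m^K-\bar\rho\).

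Choose \(q'\) with \(\max\{\alpha,D/2\}<q'<q\). Since \(d\ge4\), every entry of \(\beta_\alpha(q')\) exceeds \(1/4\). Take \(\gamma'\) from \eqref{eq:shell2} and a positive \(\eps<\min\{1,\gamma',2q-D\}\). Let \(H\) be given by Proposition~\ref{prop:mid}, and put \(H'=H\setminus\Lambda_{R_0}\) for a large dyadic \(R_0\). The density bound still holds outside \(H'\), with a constant depending on \(R_0\). Lemma~\ref{lem:tree}(ii), applied with \(\alpha+\eps\), gives
\[
\E W_2(\bar\rho,\bar\rho+\xi_m)^2\le C_{R_0}\E\Sigma_{2,\alpha+\eps}(\xi_m)+C_d\,\E\Theta_{H'}(\xi_m).
\]
We have \(\Sigma^R_{2,\alpha+\eps}\le CR^\eps\Sigma^R_{2,\alpha}\). By \eqref{eq:shell2}, the first term is \(O(m^{-2\beta_\alpha(q')})=o(m^{-1/2})\).

For the second term, put \(v_R=|H'\cap\Lambda_{8R}|\). In the layer \((R,\ell)\), \eqref{eq:split} and bounded overlap give
\[
\E|\xi_m(Q)|\le Cm^{-1/2}(b_Q/R+w_Q^{1/2}),\qquad
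\sum_Q\theta_Q^2\le\sum_Q\theta_Q\le Cv_R\ell^{-d}.
\]
By Cauchy--Schwarz, this layer contributes at most
\[
Cm^{-1/2}\bigl\{v_RR^{1-D}+\ell^{2-d/2}(v_RR^{-q})^{1/2}\bigr\}.
\]
The integral over the part of \(H'\) in the shell satisfies the same bound with \(\ell=1\). Now \(\ell^{2-d/2}\le1\), \(v_R\le CR^{D-q+\eps}\), and \(v_R=0\) for \(8R\le R_0\). Hence
\[
\limsup_{m\to\infty}m^{1/2}\,\E W_2(\bar\rho,\bar\rho+\xi_m)^2
\le C\sum_{R>R_0/8}(\log R)\bigl(R^{1-q+\eps}+R^{D/2-q+\eps/2}\bigr),
\]
with \(C\) independent of \(R_0\). The sum runs over dyadic \(R\), and both exponents are negative. Letting \(R_0\to\infty\) and using \eqref{eq:minty} completes the proof.
\end{proof}

\begin{theorem}[Separated CLT]\label{thm:clt}
Under the assumptions of Proposition~\ref{prop:exp}, suppose also that \(q\ge4\), which is automatic for \(d\ge8\). If \(m,n\to\infty\) and \(m/(m+n)\to\lambda\in(0,1)\), then
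\[
\sqrt{\frac{mn}{m+n}}\,\{T(\mu_m,\nu_n)-T(\mu,\nu)\}\Rightarrow\mathrm N(0,\tau^2),
\]
where \(\tau^2=(1-\lambda)\Var_\mu(h_\mu)+\lambda\Var_\nu(h_\nu)\ge0\).
\end{theorem}

\begin{proof}
The influence functions grow at most quadratically, so they are square integrable. Apply the classical central limit theorem to the two independent linear terms in Proposition~\ref{prop:exp}.
\end{proof}

When \(\tau>0\), confidence intervals do not require the potentials. Split both samples into a fixed number \(k\ge2\) of equal batches. The \(k\) batch statistics are independent and asymptotically normal about \(T(\mu,\nu)\), so the usual \(t_{k-1}\) interval is asymptotically valid.

At \(\mu=\nu\) the variance vanishes. Put \(\rho=\mu^K\), and let \(\HH\) be the separable Hilbert space of distributions \(\xi\) with finite norm
\[
\|\xi\|_\HH=\sup\Bigl\{\xi(f):f\in C_c^\infty,\ \int|\nabla f|^2\rho\le1\Bigr\}.
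\]
The null limit below has the form found in \citep{GKNR2024} for the Gaussian kernel. Here it holds under a polynomial moment.

\begin{theorem}[Null limit]\label{thm:null}
Let \(d\ge2\), \(\nu=\mu\), and \(M_q(\mu)<\infty\) for some \(q>d+\alpha\). For \(X\sim\mu\), the random element \(\kappa(\cdot-X)-\rho\) of \(\HH\) is square integrable. Let \(G\) be a centered Gaussian element with the same covariance. If \(m,n\to\infty\) and \(m/(m+n)\to\lambda\in(0,1)\), then
\[
\frac{mn}{m+n}\,T(\mu_m,\nu_n)\Rightarrow\|G\|_\HH^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:peetre} and \(q>D\), we have \(\rho\asymp\jb z^{-D}\). Apply the construction leading to \eqref{eq:field} to all terms of \eqref{eq:decomp}. It shows that \(\|\xi\|_\HH^2\) is bounded by a multiple of \(\Sigma_{2,\alpha}(\xi)\) with \(\Psi(t,b)\) replaced by \(t^2/b\). By \eqref{eq:split} and \(\ell^{2-d}\le1\),
\[
\E\|\kappa(\cdot-X)-\rho\|_\HH^2\le C\sum_R(\log R)^4(R^{-\alpha}+R^{D-q})<\infty .
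\]
Put \(N=mn/(m+n)\). The central limit theorem in Hilbert space gives \(G_N:=\sqrt N(\mu_m^K-\nu_n^K)\Rightarrow G\). It remains to show that \(W=W_2(\mu_m^K,\nu_n^K)\) satisfies \(\sqrt NW=\|G_N\|_\HH+o_\PP(1)\).

By the Riesz theorem, \(G_N=-\dv(\rho U_N)\), where \(G_N\mapsto U_N\) is a linear isometry into \(L^2(\rho;\R^d)\). Lemma~\ref{lem:flux} gives
\[
NW^2\le\int|U_N|^2\,\frac{\rho}{\mu_m^K\wedge\nu_n^K}\,\rho .
\]
With probability tending to one, the ratio is bounded on \(\R^d\) by a fixed constant. It tends to one locally uniformly, by the law of large numbers and equicontinuity. Since \((U_N)\) is tight in \(L^2(\rho)\), the integral outside a large ball is uniformly small in probability. Thus \(NW^2\le\|G_N\|_\HH^2+o_\PP(1)\).

For a test function \(f\) with \(\int|\nabla f|^2\rho\le1\), Taylor's formula along an optimal coupling gives
\[
G_N(f)\le\sqrt NW\bigl(\|\nabla f\|_{L^2(\nu_n^K)}+C_fW\bigr)\le\sqrt NW+o_\PP(1).
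\]
On a compact subset of \(\HH\), finitely many such \(f\) approximate the norm uniformly. Tightness of \((G_N)\) therefore gives the reverse inequality.
\end{proof}

\section{Sharpness and limitations}\label{sec:sharp}
Both moment thresholds are optimal. The counterexamples are multivariate Student laws, and they work against an arbitrary kernel.

\begin{proposition}\label{prop:fail}
Let \(K\) be any kernel of tail order \(\alpha\ge0\). Let \(\mu\) have density proportional to \(\jb x^{-d-r}\), where \(r>2\) and \(\alpha\le r<d+\alpha\).
\begin{itemize}
\item[(i)] If \(\nu=\mu\), then \(N^sT_2^K(\mu_N,\nu_N)\to\infty\) in probability for every \(s>r/(d+\alpha)\), and in particular for \(s=1\).
\item[(ii)] If \(r<(d+\alpha)/2\) and \(\nu\) is the translate of \(\mu\) by \(x_0\ne0\), then \(T_2^K(\mu,\nu)=|x_0|^2\) and
\[
\sqrt N\{T_2^K(\mu_N,\nu_N)-T_2^K(\mu,\nu)\}\to+\infty\quad\text{in probability}.
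\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) Fix \(L\) with \(K(B_L)\ge1/2\). For a large constant \(C_1\), put \(R=(C_1N)^{1/D}\), \(\mathcal A=\{R\le|x|\le2R\}\) and \(w=\mu(\mathcal A)\asymp R^{-r}\). Since \(Nw\to\infty\), at least \(Nw/2\) points of the first sample lie in \(\mathcal A\) with probability tending to one. On that event, \(\mu_N^K\) gives mass at least \(w/4\) to the \(L\)-neighborhood of these points.

Let \(U\) be their \(2L\)-neighborhood. By independence and Fubini's theorem,
\[
\E\nu_N^K(U)\le N\int_{\mathcal A}\mu^K(B(x,2L))\,\mu(dx)\le CNR^{-d-r}\mu^K(|z|>R/2)\le Cw/C_1 .
\]
Thus \(T_2^K(\mu_N,\nu_N)\ge L^2w/8\) with probability at least \(1-C/C_1-o(1)\). Since \(N^sw\to\infty\) and \(C_1\) is arbitrary, (i) follows.

(ii) Consider a coupling \((Y,Z)\) of two smoothed laws with finite cost. Truncating coordinates and using dominated convergence shows that \(\E(Y-Z)\) does not depend on the coupling. It therefore equals the difference of the unsmoothed means. Expanding the square gives \(T_2^K(\mu,\nu)=|x_0|^2\). If \(\mu_N'\) is \(\nu_N\) translated back by \(x_0\), it also gives
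\[
T_2^K(\mu_N,\nu_N)=|x_0|^2-2x_0\cdot\int x\,d(\mu_N-\mu_N')+T_2^K(\mu_N,\mu_N').
\]
The middle term is \(O_\PP(N^{-1/2})\) because \(r>2\). Apply (i) with \(s=1/2\) to the last term.
\end{proof}

Define the \emph{critical moment order} of a kernel, for either limit theorem, as the infimum of those \(q>2\) for which \(q\) finite moments always guarantee convergence in distribution at the stated centering and scale.

\begin{corollary}\label{cor:critical}
Let \(p=2\) and \(d\ge8\). For \(0<\alpha<d\), the critical moment order of \(K_\alpha\) is \((d+\alpha)/2\) at separated alternatives and \(d+\alpha\) at the null. The infima of these orders over all kernels are \(d/2\) and \(d\). Over kernels with finite variance they are \(d/2+1\) and \(d+2\).
\end{corollary}

\begin{proof}
The law in Proposition~\ref{prop:fail} has all moments of order below \(r\). Letting \(r\) increase to the relevant threshold gives the lower bounds, with tail order \(\alpha\), \(0\) and \(2\) respectively. Theorems~\ref{thm:clt} and~\ref{thm:null} give the upper bounds, on letting \(\alpha\downarrow0\) or \(\alpha\downarrow2\) for the infima.
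\end{proof}

Changing the kernel changes the quantity being estimated. Our results compare different smoothed distances, and do not give a faster estimator of the Gaussian-smoothed one. The lower bounds concern the plug-in statistic. The constants depend on \(d\), \(\alpha\) and \(\sigma\), and we claim no uniformity as \(\alpha\) or \(\sigma\) tends to zero.

We have not optimized the logarithm in Theorem~\ref{thm:upper}, and we do not decide the endpoints \(q=(d+\alpha)/2\) and \(q=d+\alpha\). The limit theorems are proved only for \(p=2\). The midpoint inequality \eqref{eq:minty} and the affine iteration in Proposition~\ref{prop:mid} both use the quadratic structure.

\section{Conclusion}
Under finite moments, the tail of the smoothing kernel governs the behavior of the empirical smoothed Wasserstein distance. Student kernels give the best exponent for each tail order \(0<\alpha<q\), and approach the best exponent over all kernels as \(\alpha\downarrow0\).

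For the quadratic cost in dimension \(d\ge8\), a suitable kernel gives a separated central limit theorem with slightly more than \(d/2\) moments, and a null limit with slightly more than \(d\) moments. No fixed convolution kernel can guarantee either limit below these orders.

\section*{Data availability statement}
This work is mathematical and uses no data.

\end{document}
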